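# WHEN BROADER PRETRAINING NEED NOT HURT IN-CONTEXT LEARNING: THE MINIMAX COST OF SOURCE TASKS IN INVERSE LINEAR REGRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Unlabeled source tasks can make a pretrained estimator fail on its target family. For ill-posed inverse linear regression (ILR), Anonymous (2026) proved that a two-stage ridge estimator converges below a mixing threshold set by an eigengap, and can lose the whole target signal above it. We show that this failure is avoidable and determine the cost that remains. Suppose a fraction $\nu$ of $M$ pretraining contexts is arbitrary. The others come from a rank-$r$ Gaussian target prior in dimension $d$, with $n$ examples each and noise variance $\sigma^2$. We construct an estimator with target excess Bayes risk of order $\frac{\sigma^2}{n}\big[\frac{rd}{(1-\nu)M}+\log\frac{e}{1-\nu}\big]$, up to a logarithm in the first term, whenever $r$ and the bracket are at most small multiples of $n$. It needs no eigengap and does not know the rank, the spectrum, the noise level, or $\nu$. Both terms are necessary when $\nu$ is bounded away from zero. For a Gaussian source, a second estimator has excess risk $O(1/M)$ for every $\nu<1$, unless the source is itself an admissible target and fills at least half of the pool.

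## 1 INTRODUCTION

An in-context learner is usually pretrained on many task families and then used on one of them. The other families change the prior that it learns. We ask how much accuracy on the target family must be lost as a result.

Anonymous (2026) studies this question in ILR for a controlled two-stage ridge estimator (cTRE). The target covariance is $\lambda\Pi_\star$, where $\Pi_\star$ is a rank-$r$ projector, and the source is Gaussian and block diagonal. Given $r$ and the ridge ratio $\rho=\sigma^2/\lambda$, cTRE runs ridge regression in the leading eigenspace of a pooled covariance. Theorem 11 of that paper bounds its excess risk by a multiple of $1/(\delta Mc_{\mathrm{gap},\nu}^2)$ with probability $1-\delta$, provided the eigengap $c_{\mathrm{gap},\nu}$ is positive. The explicit bound on the multiplier contains the factor $\rho^{-4}n^4d^5$. For the source covariance $\beta(I_d-\Pi_\star)$, the gap closes at $\nu_{\mathrm c}=\lambda/(\lambda+\beta)$. Beyond that point, cTRE is asymptotically no better than the zero estimator.

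With general sources, the pool need not determine the target subspace. Our approach does not require it to. Pretraining produces a distribution over candidate priors, and the test context reweights them. The main inequality shows that a loss of $\psi$ in tempered log-likelihood costs only $O(\sigma^2\psi/n)$ in excess risk, at every signal strength.

**Informal main result.** Let the target covariance $\Sigma_0$ have rank $r\le n/32$, and let $M_0=(1-\nu)M$ be the number of target tasks. Whatever the source contexts are, a fully data-driven estimator satisfies, with probability $1-\delta$,

$$\mathcal E_0\le C\,\frac{\sigma^2}{n}\,\epsilon,\qquad \epsilon:=\frac{rd\,\log\big(2+n\operatorname{tr}(\Sigma_0)/\sigma^2\big)+n\log(1/\delta)}{M_0}+\log\frac{e}{1-\nu},\tag{1}$$

as long as $\epsilon\le cn$. Here $\mathcal E_0$ is the target excess Bayes risk, and $c,C$ are absolute constants. Up to its logarithm, the term $rd/M_0$ is paid even by a learner who knows which tasks are target tasks. The last term is the cost of not knowing (Table 1).

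Table 1: Guarantees for the target excess risk. A confusable source is one that is itself another admissible target.

| Estimator | Sources | Side information | Mixing fraction | Excess risk |
|---|---|---|---|---|
| cTRE | Gaussian, block diagonal | $r,\rho$ | $\nu<\nu_{\mathrm c}$ | $O(1/(Mc_{\mathrm{gap},\nu}^2))$ |
| aTRE (Theorem 6) | Arbitrary | None | $\log\frac e{1-\nu}\lesssim n$ | Bound (1) |
| mTRE (Theorem 8) | Any Gaussian | A compact set containing $\Sigma_0/\sigma^2$ | $\nu<1$, or $\nu<\frac12$ if confusable | $O(1/M)$ |

**Main contributions.** We prove three results.

1. *Population cost.* With unlimited pretraining, the worst-case excess risk is zero for $\nu<1/2$. From $\nu=1/2$ on, it has the exact order $\min\{r\lambda,\frac{\sigma^2}{n}\log\frac1{1-\nu}\}$ in the range of Theorem 4.
2. *Finite-sample minimax rate.* We prove (1) and a lower bound that matches it, up to the logarithm in the first term, for $\nu$ bounded away from zero.
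3. *Convergence beyond the eigengap threshold.* For Gaussian sources, the $1/M$ rate extends through and beyond $\nu_{\mathrm c}$. It also extends to coupled sources and unequal target eigenvalues, where cTRE is inconsistent.

**Scope.** The results are statistical, and we report no experiments. The estimator behind (1) takes exponential time. The estimator for Gaussian sources takes polynomial time in the setting of cTRE.

### 1.1 Related Work

**Task mixtures in ICL.** Lu & Yu (2025) introduce in-context ILR and a two-stage ridge estimator. Lin & Lee (2024) describe how a context reweights the components of a known mixture prior. Letey et al. (2026) and Kwon et al. (2026) study task alignment and task diversity for linear attention. The closest work is Anonymous (2026), whose model and risk we adopt. Its negative result concerns cTRE and is compatible with our theorems.

**Shared subspaces and outlier tasks.** When all tasks share a subspace, Niu et al. (2024) and Cai et al. (2026) obtain sharp estimation rates, improving on Tripuraneni et al. (2021). Tian et al. (2023) allow a small fraction of outlier tasks; see also Tian et al. (2026) on contaminated multi-task learning. A majority of outliers is treated by list decoding. In list-decodable subspace recovery, the vectors are observed directly (Raghavendra & Yau, 2020; Bakshi & Kothari, 2021). In regression from batches, the good batches share one regression vector (Das et al., 2023; Jain et al., 2023; Diakonikolas et al., 2025), and Jain et al. select from the list using a new batch. Here every target task has its own unobserved vector, and we compete with the target Bayes rule. To our knowledge, the minimax cost of this problem was not known.

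**Tools.** Our Stage 1 update is the recursion of Newton (2002), which Orseau et al. (2017) analyze as Soft-Bayes. We use their telescoping argument. Favaro & Fortini (2024) apply the recursion to Poisson empirical Bayes. We also use tempered posteriors (Zhang, 2006; Bhattacharya et al., 2019), exponential weighting of regression fits (Leung & Barron, 2006), the angular Gaussian likelihood (Tyler, 1987), and the method of moments for two-component mixtures (Pearson, 1894). The new steps are Lemmas 10 and 11, which convert a likelihood bound into an excess-risk bound that does not grow with the signal strength.

## 2 SETUP AND BAYESIAN FORMULATION

Let $n\le d$ and $\sigma>0$. A target context $Z=(X,Y)\in\mathbb R^{n\times d}\times\mathbb R^n$ is generated by

$$Y=Xw+\varepsilon,\qquad X_{ik}\overset{\text{iid}}{\sim}\mathcal N(0,1),\quad w\sim\mathcal N(0,\Sigma_0),\quad\varepsilon\sim\mathcal N(0,\sigma^2I_n),\tag{2}$$

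with $X,w,\varepsilon$ independent. The learner sees unlabeled contexts $Z^1,\dots,Z^M$. We write $\|\cdot\|$ for the Euclidean or operator norm. The letters $c,C$ denote positive absolute constants that may change between occurrences.

**Assumption 1** (Low-rank target and arbitrary sources).

*(i) The rank $r$ of $\Sigma_0$ satisfies $1\le r\le\bar r:=\lfloor n/32\rfloor$.*

*(ii) There is an unknown, possibly random, set $I\subseteq\{1,\dots,M\}$ of size $M_0=(1-\nu)M\ge1$ such that, given $I$ and $(Z^t)_{t\notin I}$, the contexts $(Z^t)_{t\in I}$ are independent draws from (2).*

The source contexts may be dependent and need not follow a regression model.

### 2.1 Bayesian analysis: weighting candidate priors

For a $d\times d$ matrix $\Gamma\succeq0$, set

$$A_\Gamma=(I_n+X\Gamma X^\top)^{-1},\qquad w_\Gamma=\Gamma X^\top A_\Gamma Y,\qquad f_\Gamma(Z)=\det(A_\Gamma)^{1/4}\Big(\frac{Y^\top A_\Gamma Y}{\|Y\|^2}\Big)^{-n/4},$$

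with $f_\Gamma=1$ if $Y=0$. The target posterior mean is $w_\star=w_{\Gamma_0}$, where $\Gamma_0=\Sigma_0/\sigma^2$. The *target excess Bayes risk* of a rule $\hat w$ is

$$\mathcal E_0(\hat w)=\mathbb E\|\hat w(Z)-w_\star(Z)\|^2,$$

where $Z$ is a fresh target context and the pretraining data are held fixed.

Under the prior covariance $\sigma^2\Gamma$, the function $f_\Gamma^2$ is the density of $Y/\|Y\|$ given $X$, relative to the uniform law on the sphere (Tyler, 1987). Thus $f_\Gamma$ is a square-root likelihood that does not involve $\sigma$. A distribution $\pi$ over candidates has tempered posterior $\pi_Z(\Gamma)\propto\pi(\Gamma)f_\Gamma(Z)$.

We average the rules $w_\Gamma$ under $\pi_Z$. On rare contexts, all likely candidates may be far from $w_\star$, so we first project each rule onto a ball around a pilot estimate.

**Definition 2** (Aggregated ridge rule). *Let $\pi$ be finitely supported on positive semidefinite matrices of rank at most $\bar r$. For a triple $\tau$ of such matrices, let $V_\tau$ be the sum of their ranges. Let $v_\tau$ be the minimum-norm least-squares fit in $V_\tau$, and put $R_\tau=\|Y-Xv_\tau\|/\sqrt n$. Define*

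$$q=\min\{x:\pi^{\otimes3}(R_\tau\le x)\ge e^{-n}\},\qquad \tilde w=\mathbb E_{\tau\sim\pi^{\otimes3}}[v_\tau\mid R_\tau\le q].$$

*With $\mathcal B$ the closed ball of center $\tilde w$ and radius $4800q$, set*

$$\hat w_\pi(Z)=\sum_\Gamma\pi_Z(\Gamma)\operatorname{Proj}_{\mathcal B}(w_\Gamma).$$

### 2.2 Coverage of the target family

Write $[x]_n=\min\{\max\{x,0\},n\}$ and define

$$\ell_\Gamma=\frac{f_\Gamma}{f_{\Gamma_0}},\qquad L_\pi=-\log\sum_\Gamma\pi(\Gamma)\ell_\Gamma,\qquad\psi(\pi)=1+\mathbb E[L_\pi(Z)]_n.$$

The *coverage cost* $\psi(\pi)$ measures how well the candidates jointly explain target contexts. It replaces the eigengap in our analysis.

**Proposition 3** (Coverage controls excess risk). *Under Assumption 1(i), if $\psi(\pi)\le cn$, then $\mathcal E_0(\hat w_\pi)\le C\sigma^2\psi(\pi)/n$.*

## 3 POPULATION COST OF SOURCE TASKS

We first take unlimited pretraining data. Let $\Sigma_0=\lambda\Pi_\star$ with $(r,\lambda,\sigma)$ known, and let source tasks follow (2) with an arbitrary coefficient law $G_s$. Knowing the law of a pooled context is equivalent, by characteristic functions, to knowing $G=(1-\nu)\mathcal N(0,\lambda\Pi_\star)+\nu G_s$. The possible targets and the worst-case risk are

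$$\mathcal C_\nu(G)=\{\text{rank-}r\text{ projectors }\Pi:\ G\ge(1-\nu)\mathcal N(0,\lambda\Pi)\},\qquad\mathcal R_\nu=\sup_G\inf_{\hat w}\max_{\Pi_\star\in\mathcal C_\nu(G)}\mathcal E_0(\hat w).$$

All proofs are in Appendix A.

**Theorem 4** (Population recovery and its cost). *Let $1\le r\le\bar r$, $\nu\in[0,1)$, and $K_\nu=\lfloor1/(1-\nu)\rfloor$.*

*(a)* Exact recovery. *If $\nu<1/2$, or if $G_s$ gives zero mass to every $r$-dimensional subspace, then $\mathcal C_\nu(G)=\{\Pi_\star\}$.*

*(b)* Worst-case cost. *If $n\lambda\ge\sigma^2$ and $\log\frac e{1-\nu}\le cn$, then*

$$c\min\Big\{r\lambda,\frac{\sigma^2\log K_\nu}{n}\Big\}\le\mathcal R_\nu\le C\min\Big\{r\lambda,\frac{\sigma^2\log K_\nu}{n}\Big\}.$$

The threshold for exact recovery against all sources is therefore $1/2$, whatever their strength. The condition $n\lambda\ge\sigma^2$ says that each target direction is detectable from one context.

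## 4 FINITE-SAMPLE PRIOR ESTIMATION AND TARGET RISK

We now learn $\pi$ from the pool. The initial distribution $\pi_0$ is defined as follows. Draw $(k,j)\in\{1,\dots,\bar r\}\times\{1,\dots,nM\}$ with probability proportional to $2^{-k-j}$. Then draw $F$ uniformly from $\{F\in\mathbb Z^{d\times k}:\|F\|_F\le2^j\sqrt{kd}\}$, and return $\Gamma=FF^\top/(nkd)$.

**Definition 5** (Aggregated two-stage ridge estimator (aTRE)). *In Stage 1, for each $\eta=2^{-i}$ with $1\le i\le\lceil\log_2(2M)\rceil$, run*

$$\pi^\eta_1=\pi_0,\qquad\pi^\eta_{t+1}=(1-\eta)\pi^\eta_t+\eta\,(\pi^\eta_t)_{Z^t},\qquad t=1,\dots,M.$$

*Let $\hat\pi$ be the distribution proportional to $\sum_\eta\sum_{t=1}^M\eta\,\pi_t^\eta$. In Stage 2, output $\hat w^{\mathrm{aTRE}}=\hat w_{\hat\pi}$.*

A source context can reduce a candidate's weight by at most the factor $1-\eta$. A poorly covered target context multiplies the weight of the right candidate by a large factor. Since weights never exceed one, few target contexts can be poorly covered. This gives the upper bound below.

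**Theorem 6** (Minimax excess risk with arbitrary sources). *Suppose Assumption 1 holds.*

*(a)* Upper bound. *Let $\delta\in(0,1)$ and let $\epsilon$ be as in (1). If $\epsilon\le cn$, then with probability at least $1-\delta$,*

$$\mathcal E_0(\hat w^{\mathrm{aTRE}})\le C\sigma^2\epsilon/n.$$

*(b)* Lower bound. *Let $n\lambda\ge\sigma^2$, $M_0\ge r$, and $\log\frac e{1-\nu}\le cn$. For every estimator, even one that knows $(r,\lambda,\sigma,\nu)$, there are a target $\Sigma_0=\lambda\Pi_\star$ and sources such that, with probability at least $1/8$,*

$$\mathcal E_0\ge c\min\Big\{r\lambda,\ \frac{\sigma^2}{n}\Big(\frac{rd}{M_0}+\nu\log\frac1{1-\nu}\Big)\Big\}.$$

*For $\nu\ge1/2$, the sources can be taken to be independent regression tasks with Gaussian priors.*

The zero estimator has excess risk at most $r\lambda$. Hence, for fixed $\delta<1/8$ and $\nu$ bounded away from zero, the two parts determine the minimax risk up to the logarithm in (1). They determine it up to a constant once $M_0\ge rd\log(2+nr\lambda/\sigma^2)$.

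**Remark 7** (Comparison with the Bayes risk and with cTRE). Suppose the nonzero eigenvalues $\lambda_i$ of $\Sigma_0$ are at least $\sigma^2/n$. By convexity of the trace of the inverse, the Bayes risk is at least $\sum_i(\lambda_i^{-1}+n/\sigma^2)^{-1}\ge r\sigma^2/(2n)$. The total error of aTRE is then within a factor $1+C\epsilon/r$ of the Bayes risk. In particular, with enough target tasks, aTRE is asymptotically Bayes optimal as $r\to\infty$ even if the target fraction is only $e^{-o(r)}$. For the source $\beta(I_d-\Pi_\star)$ and a fixed $\nu>\nu_{\mathrm c}$, its excess risk is eventually $O(\sigma^2/n)$, uniformly in $\beta$ and $\lambda$. The limiting excess risk of cTRE is at least $\mathbb E\|w_\star\|^2\ge r\lambda/3$, by (11).

### 4.1 Gaussian sources: convergence beyond the threshold

The nonvanishing term in (1) can be removed when the source is a single Gaussian family. Let source tasks be independent draws from (2) with $\Sigma_s$ in place of $\Sigma_0$. Here both covariances may have any rank. Let $\mathcal T$ be a known compact set of positive semidefinite matrices containing $\Gamma_0$. Call the source *confusable* if $\Sigma_s/\sigma^2\in\mathcal T\setminus\{\Gamma_0\}$. Set $\bar\nu=1/2$ for a confusable source and $\bar\nu=1$ otherwise.

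The *moment two-stage ridge estimator* (mTRE) recovers both covariances from moments of the pooled prior, selects a matrix $\hat\Gamma\in\mathcal T$, and outputs $w_{\hat\Gamma}$. Appendix A.6 gives the formulas.

**Theorem 8** (Convergence for Gaussian sources).

*(a) For every $\kappa>0$ there is a constant $C_\kappa$, depending only on $(\kappa,d,n,\sigma,\Sigma_0,\Sigma_s,\mathcal T)$, such that*

$$\mathbb E\,\mathcal E_0(\hat w^{\mathrm{mTRE}})\le C_\kappa/M\qquad\text{whenever }\nu=0\text{ or }\kappa\le\nu\le\bar\nu-\kappa.$$

*(b) If the source is confusable and $1/2\le\nu<1$, no estimator has vanishing excess risk both for this problem and for the problem with the two families exchanged.*

Taking $\mathcal T=\{\Pi/\rho:\Pi\text{ a rank-}r\text{ projector}\}$ uses the same information as cTRE. A confusable block-diagonal source has $\nu_{\mathrm c}=1/2$, so $\bar\nu\ge\nu_{\mathrm c}$ always. For all other sources, the constant stays bounded as $\nu$ crosses an interior threshold $\nu_{\mathrm c}$.

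Taking $\mathcal T=\{\Gamma\succeq0:\operatorname{rank}\Gamma\le r,\ \|\Gamma\|\le L\}$ gives Bayes consistency for unequal target eigenvalues whenever $\nu<1/2$ or $\operatorname{rank}\Sigma_s>r$. Anonymous (2026) leaves Bayes consistency for such targets open.

## 5 CONCLUSION AND LIMITATIONS

**Conclusion.** The eigengap threshold describes estimators that keep the leading pooled subspace. An estimator that lets the context weight candidate priors tolerates arbitrary sources. When sources are the majority, their cost is comparable to adding $\log\frac1{1-\nu}$ dimensions to the target, and no estimator does better in the worst case.

**Limitations.** Theorem 6 assumes Gaussian target tasks, isotropic designs, and $r\le n/32$. Its constants are not optimized and are far too large for numerical use at small $n$. Its upper and lower bounds do not match as $\nu\to0$, and we do not know whether (1) is attainable in polynomial time. The constant in Theorem 8 is not explicit. We make no claim about trained transformers.

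## A PROOFS OF THE MAIN THEORY

**Outline.** We first compare one candidate with the target, then prove Proposition 3 and bound the coverage cost of Stage 1. The lower bounds, the population theorem, and the Gaussian-source theorem follow.

In A.1–A.3 we take $\sigma=1$. This loses nothing, because rescaling $Y$ leaves $f_\Gamma$ unchanged and rescales $\hat w_\pi$ and $w_\star$ equally. Note that $n\ge32$. Gaussian concentration gives, for a standard Gaussian vector $g$ of dimension at most $n$,

$$\big\|(\|g\|/\sqrt n-1)_+\big\|_{L^8}\le C/\sqrt n.\tag{3}$$

### A.1 Likelihood ratios and ridge rules

**Lemma 9** (Restricted singular values). *Let $X$ have $n$ independent standard Gaussian rows. For a fixed subspace $V$ of dimension at most $n/2$, put $T(V)=\sup_{0\ne v\in V}\sqrt n\|v\|/\|Xv\|$. Then*

$$\Pr(T>15)\le e^{-n/2},\qquad\mathbb E(T-15)_+^4\le Ce^{-n/2},\qquad\mathbb E(T-300)_+^4\le Ce^{-2n}.$$

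*Proof.* For an $n\times k$ standard Gaussian matrix $G$ with $2\le k\le n$, Halko et al. (2011, Proposition A.3) give

$$\Pr(\|G^\dagger\|\ge t)\le\Big(\frac{e\sqrt n}{(n-k+1)t}\Big)^{n-k+1}.$$

Enlarging $V$ if it is a line, we get $\Pr(T\ge x)\le(2e/x)^{n/2}$ for $x\ge2e$. Integration gives $\mathbb E(T-x)_+^4\le x^4(2e/x)^{n/2}$. Finally, $2e/15\le e^{-1}$ and $2e/300\le e^{-4}$. □

**Lemma 10** (A different ridge rule has a small likelihood). *Let $\Gamma\succeq0$ have rank at most $\bar r$, and put $D_\Gamma=\min\{\|w_\Gamma-w_\star\|^2,1\}$. With $c_1=1/43200$,*

$$\mathbb E\,\ell_\Gamma^2=1,\qquad\mathbb E\big[\ell_\Gamma\,e^{c_1nD_\Gamma}\big]\le4.$$

*Proof.* The first identity holds because $\ell_\Gamma^2$ is a likelihood ratio.

*Step 1: change of variables.* Fix $X$ and write

$$A=A_{\Gamma_0},\quad B=A_\Gamma,\quad H=\tfrac12(A+B),\quad Q=\tfrac12H^{-1/2}(A-B)H^{-1/2}.$$

Then $A=H^{1/2}(I+Q)H^{1/2}$ and $B=H^{1/2}(I-Q)H^{1/2}$, so $\|Q\|<1$. Both $I-A$ and $I-B$ have rank at most $\bar r$, so $\operatorname{rank}Q\le2\bar r$. Let $P$ project onto a $2\bar r$-dimensional subspace containing the range of $Q$, and set

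$$z=\frac{H^{1/2}Y}{\|H^{1/2}Y\|},\qquad x=z^\top Qz,\qquad a=\|Qz\|^2,\qquad b=\|Pz\|^2.$$

We have $a\le b\le1$ and $x^2\le ab$. Also $Y^\top AY=(1+x)Y^\top HY$ and $Y^\top BY=(1-x)Y^\top HY$. Therefore

$$f_{\Gamma_0}f_\Gamma=\det(I-Q^2)^{1/4}(1-x^2)^{-n/4}\cdot\det(H)^{1/2}\Big(\frac{Y^\top HY}{\|Y\|^2}\Big)^{-n/2}.$$

The factor after the dot is the angular density of $\mathcal N(0,H^{-1})$, under which $z$ is uniform on the sphere. Writing $\mathbb E_z$ for the uniform average,

$$\mathbb E[\ell_\Gamma e^{na/12}\mid X]=\det(I-Q^2)^{1/4}\,\mathbb E_z\big[(1-x^2)^{-n/4}e^{na/12}\big].\tag{4}$$

*Step 2: the right side of (4) is at most 2.* On $\{b\le1/2\}$ we have $x^2\le\min\{a/2,1/4\}$, so $-\log(1-x^2)\le2a/3$. The integrand is then at most $e^{na/4}$. Write a standard Gaussian vector as $g=\|g\|z$ and apply Jensen's inequality to $\|g\|^2$. This gives

$$\mathbb E_ze^{na/4}\le\mathbb Ee^{\|Qg\|^2/4}=\det(I-Q^2/2)^{-1/2}\le\det(I-Q^2)^{-1/4}.$$

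So this event contributes at most 1 to (4).

On $\{b>1/2\}$, use $x^2\le b^2$ and $\log(1+b)\ge b\log2$. The integrand is at most

$$(1-b)^{-n/4}e^{-nb(\frac14\log2-\frac1{12})}\le(1-b)^{-n/4}e^{-n/25}.$$

Since $b\sim\operatorname{Beta}(\bar r,n/2-\bar r)$,

$$\mathbb E_z(1-b)^{-n/4}=\prod_{i=1}^{\bar r}\frac{n/2-i}{n/4-i}\le3^{n/32}\le e^{n/25}.$$

So this event also contributes at most 1.

*Step 3: from $a$ to $D_\Gamma$.* Since $Xw_\Gamma=(I-B)Y$, we have $X(w_\Gamma-w_\star)=2H^{1/2}QH^{1/2}Y$. As $H\preceq I$, its squared norm is at most $4aY^\top HY$. If $a\le1/4$, then $|x|\le1/2$, and this is at most $8aY^\top AY$.

Let $\Omega$ be the event that $Y^\top AY\le2n$ and $T(\operatorname{range}\Gamma+\operatorname{range}\Gamma_0)\le15$. On $\Omega$ we obtain $D_\Gamma\le3600a$ when $a\le1/4$. The same bound is trivial when $a>1/4$. Thus $c_1nD_\Gamma\le na/12$ on $\Omega$.

Since $Y^\top AY\sim\chi_n^2$, a Chernoff bound and Lemma 9 give $\Pr(\Omega^c)\le2e^{-n/8}$. By Step 2 and Cauchy–Schwarz,

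$$\mathbb E[\ell_\Gamma e^{c_1nD_\Gamma}]\le2+e^{c_1n}\Pr(\Omega^c)^{1/2}\le4.\qquad\square$$

### A.2 Proof of Proposition 3

**Proof idea.** Lemma 10 controls the truncated error of the tempered posterior. It also shows that the candidate subspaces pass near most target vectors. Every target vector is a combination of three such vectors, so sums of three candidate subspaces pass near the others too. This makes the pilot reliable and removes the truncation.

Write $\psi=\psi(\pi)$, $L=L_\pi$, and

$$W=\sum_\Gamma\pi(\Gamma)\ell_\Gamma e^{c_1nD_\Gamma},\qquad h^2=\frac{107\psi}{c_1n},\qquad p=e^{-206\psi}.$$

Choose $c$ so that $\psi\le cn$ implies $h<1$. Then also $100\psi<n$ and $p^3/2\ge e^{-n}$. Note that $h\ge n^{-1/2}$.

By Lemma 10, $\mathbb EW\le4$. By definition, $\sum_\Gamma\pi_Z(\Gamma)e^{c_1nD_\Gamma}=We^L$. Jensen's inequality and $D_\Gamma\le1$ give

$$c_1n\sum_\Gamma\pi_Z(\Gamma)D_\Gamma\le\min\{n,L+\log W\}\le[L]_n+W.$$

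Hence

$$\mathbb E\sum_\Gamma\pi_Z(\Gamma)D_\Gamma\le h^2.\tag{5}$$

**Lemma 11** (Covering by three candidates). *The fresh task can be realized together with a random variable $\Delta\ge0$ such that $(w,\Delta)$ is independent of $(X,\varepsilon)$ and*

$$\pi^{\otimes3}\{\tau:\operatorname{dist}(w,V_\tau)\le\Delta\}\ge p^3\ \text{ almost surely},\qquad\|(\Delta-16)_+\|_{L^8}\le Ch.$$

*Proof. Step 1: most posterior means are covered.* By Markov's inequality, with probability at least $0.97$,

$$L\le100\psi,\qquad W\le400,\qquad\sum_\Gamma\pi(\Gamma)\ell_\Gamma^2\le100.$$

On this event, $\pi_Z\{D_\Gamma>h^2\}\le400e^{-7\psi}\le1/2$. Equivalently, $\sum_\Gamma\pi(\Gamma)\ell_\Gamma\mathbf 1\{D_\Gamma\le h^2\}\ge e^{-L}/2$. Cauchy–Schwarz now gives $\pi\{D_\Gamma\le h^2\}\ge e^{-200\psi}/400\ge p$.

Since $h<1$ and $w_\Gamma\in\operatorname{range}\Gamma$, the deterministic closed set

$$\mathcal A=\big\{v\in\mathbb R^d:\pi\{\Gamma:\operatorname{dist}(v,\operatorname{range}\Gamma)\le h\}\ge p\big\}$$

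contains $w_\star$ with probability at least $0.97$.

*Step 2: a representation of the prior.* By Markov's inequality and Lemma 9, there is a fixed design $X_0$ for which $\Pr(w_\star\in\mathcal A\mid X=X_0)\ge0.9$ and $T(\operatorname{range}\Gamma_0)\le15$. Under this design, $w_\star$ and $w-w_\star$ are independent centered Gaussian vectors in the target subspace. If $U$ is an orthonormal basis of that subspace, the covariance of $U^\top(w-w_\star)$ is at most $(U^\top X_0^\top X_0U)^{-1}\preceq(225/n)I_r$.

The law of $w$ does not depend on the design. We may therefore realize the fresh coefficient as

$$w=J_1g_1+J_2g_2,\qquad\|J_2\|\le15/\sqrt n,$$

where $g_1,g_2\sim\mathcal N(0,I_r)$ are independent of each other and of $(X,\varepsilon)$. The closed set $\mathcal A'=\{g:J_1g\in\mathcal A\}$ has standard Gaussian measure at least $0.9$.

*Step 3: a Steinhaus-type argument.* For a unit vector $u$, Pinsker's inequality bounds the total variation between $\mathcal N(0,I_r)$ and $\mathcal N(u,I_r)$ by $1/2$. So $\mathcal A'-u$ has measure at least $0.4$ and meets $\mathcal A'$. Every unit vector is thus a difference of two points of $\mathcal A'$.

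With $t=\operatorname{dist}(g_1,\mathcal A')$, we can therefore write $g_1=a_1+t(a_2-a_3)$ with all $a_i\in\mathcal A'$. For three independent draws from $\pi$, with probability at least $p^3$ each $J_1a_i$ lies within $h$ of the range of the $i$th draw. In that case

$$\operatorname{dist}(w,V_\tau)\le\Delta:=h(1+2t)+15\|g_2\|/\sqrt n.$$

By Gaussian isoperimetry (Borell, 1975), the distance to a set of measure at least $1/2$ satisfies $\Pr(t>x)\le e^{-x^2/2}$. Together with (3) and $h<1$, this proves the moment bound. □

*Proof of Proposition 3. Step 1: the residual quantile.* Condition on $(w,\Delta)$, and let $\mathcal G$ be the set of triples in Lemma 11. For $\tau\in\mathcal G$, compare $v_\tau$ with the projection of $w$ onto $V_\tau$. This gives $R_\tau\le(1+\Delta)\chi_\tau/\sqrt n$, where each $\chi_\tau$ is the norm of a standard Gaussian vector in $\mathbb R^n$.

Let $\bar\chi$ be the average of $\chi_\tau$ under $\pi^{\otimes3}(\cdot\mid\mathcal G)$. The triples in $\mathcal G$ with $\chi_\tau\le2\bar\chi$ have mass at least $p^3/2\ge e^{-n}$. Hence $q\le2(1+\Delta)\bar\chi/\sqrt n$. By convexity, (3) also holds with $\bar\chi$ in place of $\|g\|$. Lemma 11 and Hölder's inequality yield

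$$q\le34+\zeta,\qquad\zeta\ge0,\quad\|\zeta\|_{L^4}\le Ch.\tag{6}$$

*Step 2: the pilot.* The matrix $\tilde X=[X\ \ \varepsilon]$ is standard Gaussian and independent of $w$, and $Y-Xv=\tilde X(w-v,1)$. For $v\in V_\tau$, the vector $(w-v,1)$ lies in $(V_\tau\times\{0\})+\mathbb R(w,1)$. This subspace has dimension at most $3\bar r+1\le n/2$. Let $T_\tau$ be the quantity in Lemma 9 for $\tilde X$ and this subspace. Then

$$\sqrt{\|w-v_\tau\|^2+1}\le T_\tau R_\tau.$$

Let $\bar T$ be the average of $T_\tau$ under $\pi^{\otimes3}(\cdot\mid R_\tau\le q)$. Averaging gives $\|\tilde w-w\|\le\bar Tq$ and $1\le\bar Tq$. The conditional law has density at most $e^n$ relative to $\pi^{\otimes3}$, so

$$\mathbb E(\bar T-300)_+^4\le e^n\sum_\tau\pi^{\otimes3}(\tau)\,\mathbb E(T_\tau-300)_+^4\le Ce^{-n}.$$

Given $X$, the vector $w-w_\star$ is centered Gaussian on the target subspace, with covariance at most $T(\operatorname{range}\Gamma_0)^2/n$ in norm. By (3) and Lemma 9, $\|w-w_\star\|\le15+\zeta'$ with $\zeta'\ge0$ and $\|\zeta'\|_{L^2}\le C/\sqrt n$. Therefore $\|\tilde w-w_\star\|\le16\bar Tq+\zeta'$. The radius of $\mathcal B$ is $16\cdot300\,q$, so

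$$\|\operatorname{dist}(w_\star,\mathcal B)\|_{L^2}\le16\|q\|_{L^4}\|(\bar T-300)_+\|_{L^4}+\|\zeta'\|_{L^2}\le Ch.\tag{7}$$

*Step 3: conclusion.* Projection onto $\mathcal B$ is nonexpansive, and $\mathcal B$ has diameter $9600q$. By (6),

$$\|\operatorname{Proj}_{\mathcal B}(w_\Gamma)-w_\star\|\le\min\{\|w_\Gamma-w_\star\|,9600q\}+\operatorname{dist}(w_\star,\mathcal B)\le C\big(\sqrt{D_\Gamma}+\zeta\big)+\operatorname{dist}(w_\star,\mathcal B).$$

Square, average under $\pi_Z$, and apply (5)–(7). This gives $\mathcal E_0(\hat w_\pi)\le Ch^2\le C\psi/n$. □

### A.3 Coverage after Stage 1 and proof of Theorem 6(a)

**Proposition 12** (Stage 1 coverage). *Under Assumption 1, if $\epsilon\le cn$, then $\psi(\hat\pi)\le C\epsilon$ with probability at least $1-\delta$.*

*Proof.* Put $\alpha=1-\nu$ and $\Lambda=\log(2+n\operatorname{tr}\Gamma_0)$.

*Step 1: a nearby candidate.* Write $\Gamma_0=F_0F_0^\top$ with $F_0\in\mathbb R^{d\times r}$. Round the entries of $\sqrt{nrd}\,F_0$ to an integer matrix $F$, and put $F_1=F/\sqrt{nrd}$ and $\Gamma_1=F_1F_1^\top$. Then $\|F_0-F_1\|_F^2\le1/(4n)$. Also $\|F\|_F\le2^j\sqrt{rd}$ for $j=\lceil\Lambda/\log2\rceil$, and $j\le3\Lambda\le3\epsilon M\le nM$.

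Comparing the volume of unit cubes with that of a ball shows that at most $(6\cdot2^j)^{rd}$ integer matrices satisfy this norm bound. Hence

$$-\log\pi_0(\Gamma_1)\le Crd\Lambda.$$

Represent the two response laws as $XF_ig+\varepsilon$ with a common standard Gaussian $g$. By data processing, the KL divergence between their angular laws, averaged over $X$, is at most $\frac n2\|F_0-F_1\|_F^2\le1/8$. This divergence equals $-2\mathbb E\log\ell_{\Gamma_1}$. Thus

$$\mathbb E(-\log\ell_{\Gamma_1})_+\le-\mathbb E\log\ell_{\Gamma_1}+\mathbb E\ell_{\Gamma_1}\le2.\tag{8}$$

Define $L'_\pi=\log\big(f_{\Gamma_1}/\sum_\Gamma\pi(\Gamma)f_\Gamma\big)$, so that $L_\pi=L'_\pi-\log\ell_{\Gamma_1}$.

*Step 2: telescoping.* Since $\alpha\ge1/M$, one of the step sizes satisfies $\alpha/4<\eta\le\alpha/2$. Fix it and write $\pi_t=\pi_t^\eta$. The update gives

$$\pi_{t+1}(\Gamma_1)=\pi_t(\Gamma_1)\big(1-\eta+\eta e^{L'_{\pi_t}(Z^t)}\big).$$

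For $t\notin I$, the multiplier is at least $1-\eta\ge e^{-\alpha}$. For $t\in I$, it is at least $\eta\exp\{(L'_{\pi_t}(Z^t))_+\}$, because $1-\eta\ge\eta$. Since $\pi_{M+1}(\Gamma_1)\le1$ and $\alpha M=M_0$,

$$\sum_{t\in I}(L'_{\pi_t}(Z^t))_+\le Crd\Lambda+M_0\log(4e/\alpha).\tag{9}$$

*Step 3: fresh contexts.* Condition on $I$ and on the source contexts. For $t\in I$, the context $Z^t$ is independent of the earlier ones, which determine $\pi_t$. The variable $\xi_t=[L'_{\pi_t}(Z^t)]_n/n\in[0,1]$ thus has conditional mean $\mu_t=\mathbb E_Z[L'_{\pi_t}(Z)]_n/n$.

Since $e^{-x}\le1-x/2$ on $[0,1]$, iterated conditioning gives $\mathbb E\exp\sum_{t\in I}(\mu_t/2-\xi_t)\le1$. So, with probability at least $1-\delta$, we have $\sum\mu_t\le2\sum\xi_t+2\log(1/\delta)$. On this event, (9) gives

$$\mathbb E_Z\,m(Z)\le C\epsilon,\qquad m(Z):=\frac1{M_0}\sum_{t\in I}[L'_{\pi_t}(Z)]_n.\tag{10}$$

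*Step 4: averaging.* If $2m(Z)<n$, at least half of the indices $t\in I$ satisfy $L'_{\pi_t}(Z)\le2m(Z)$. Their total weight in $\hat\pi$ is at least $\eta\alpha/2\ge\alpha^2/8$. Hence

$$[L'_{\hat\pi}(Z)]_n\le2m(Z)+\log(8/\alpha^2).$$

This is also true, trivially, if $2m(Z)\ge n$. Take expectations and use (8) and (10). □

Propositions 12 and 3 together prove Theorem 6(a), after decreasing $c$.

### A.4 Lower bounds and proof of Theorem 6(b)

We restore a general $\sigma$ and assume $n\lambda\ge\sigma^2$. For $\Sigma_0=\lambda\Pi_\star$, Wishart moments give

$$\mathbb E\langle w_\star,\Pi_\star X^\top Y\rangle=nr\lambda,\qquad\mathbb E\|\Pi_\star X^\top Y\|^2=nr\big((n+r+1)\lambda+\sigma^2\big)\le3n^2r\lambda.$$

Also $\mathbb E\|w_\star\|^4\le\mathbb E\|w\|^4\le3(r\lambda)^2$. Cauchy–Schwarz and then Hölder's inequality yield

$$\mathbb E\|w_\star\|^2\ge r\lambda/3,\qquad\mathbb E\|w_\star\|\ge\frac{(\mathbb E\|w_\star\|^2)^{3/2}}{(\mathbb E\|w_\star\|^4)^{1/2}}\ge\frac{\sqrt{r\lambda}}9.\tag{11}$$

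Put $d'=d-r$. For $s\in(0,1]$ and $H\in\mathbb R^{d'\times r}$ with orthonormal columns, consider the target

$$w=\begin{bmatrix}\sqrt{1-s^2}\,v\\ sHv\end{bmatrix},\qquad v\sim\mathcal N(0,\lambda I_r).$$

Its covariance is $\lambda$ times a rank-$r$ projector. Let $P_H$ be its context law and $\mathcal E_H$ its excess risk.

**Lemma 13** (Reduction to a posterior mean). *Let $H$ be random, and let the fresh task $(v,Z)$ be conditionally independent of the data $\mathcal D$ given $H$. If*

$$\mathcal J:=\mathbb E\big\|\mathbb E[Hv\mid\mathcal D,Z]\big\|^2\le10^{-4}r\lambda,$$

*then every rule fitted on $\mathcal D$ satisfies $\Pr(\mathcal E_H\ge s^2r\lambda/1296)\ge1/4$.*

*Proof.* Let $y=sH\,\mathbb E[v\mid Z,H]$ be the lower block of the Bayes rule, and let $\hat y$ be that of the fitted rule. By rotational invariance, $a=\mathbb E[\|y\|\mid H]$ does not depend on $H$. By (11), $a\ge s\sqrt{r\lambda}/9$.

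Let $\phi=\hat y/\|\hat y\|$, or a fixed unit vector if $\hat y=0$. Then $\langle\phi,y\rangle\ge\|y\|-2\|\hat y-y\|$, so

$$\mathbb E[\langle\phi,y\rangle\mid H,\mathcal D]\ge\max\{a-2\sqrt{\mathcal E_H},-a\}.$$

If $\Pr(\mathcal E_H<a^2/16)>3/4$, then $\mathbb E\langle\phi,y\rangle\ge a/8\ge s\sqrt{r\lambda}/72$. But $\phi$ is a function of $(\mathcal D,Z)$, so $\mathbb E\langle\phi,y\rangle=s\,\mathbb E\langle\phi,Hv\rangle\le s\sqrt{\mathcal J}\le s\sqrt{r\lambda}/100$. This is a contradiction. □

We bound $\mathcal J$ by a standard information inequality. Suppose $\mathbb Ee^{\langle u,\Theta\rangle}\le e^{\omega\|u\|^2/2}$ for all $u$. Suppose we observe a linear map $B$, independent of $\Theta$, together with $B\Theta+\mathcal N(0,\sigma^2I)$. Then the posterior mean $\bar\Theta$ satisfies

$$\mathbb E\|\bar\Theta\|^2\le\omega\,\mathbb E\|B\Theta\|^2/\sigma^2.\tag{12}$$

Indeed, the Donsker–Varadhan inequality with $u=\bar\Theta/\omega$ gives $\|\bar\Theta\|^2\le2\omega\,\mathrm{KL}(\text{posterior}\,\|\,\text{prior})$. The mean of this divergence is the mutual information, which is at most $\mathbb E\|B\Theta\|^2/(2\sigma^2)$.

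*Proof of Theorem 6(b).* It suffices to prove each term separately. Each construction draws $H$ at random, so some fixed $H$ attains the stated probability.

*Construction 1: the source term for $\nu\ge1/2$.* Let $m=\lfloor\log_2K_\nu\rfloor$, so that $1\le m\le d'$. By the Schur–Horn theorem, some rank-$r$ projector on $\mathbb R^{d'}$ has constant diagonal. Let $H_0$ be an orthonormal basis of its range. Split the coordinates into $m$ blocks of size at most $2d'/m$, with coordinate projectors $P_i$. Then $\|P_iH_0\|_F^2\le2r/m$.

Take $H=H_\xi=\sum_i\xi_iP_iH_0$ for independent uniform signs $\xi_i$. The pool consists of $M_0$ tasks from each of the $2^m$ families, in a fixed order, followed by tasks with $w=0$. This is possible because $2^mM_0\le M$. The pool satisfies Assumption 1 for every $\xi$ and is independent of $\xi$.

Further conditioning can only increase the second moment of a conditional mean. For the $i$th block, condition also on $v$ and on the other signs, and apply (12) to $\xi_i$ with $\omega=1$. This gives

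$$\mathcal J\le\frac{ns^2}{\sigma^2}\sum_{i=1}^m\mathbb E\|P_iH_0v\|^4\le\frac{12\,ns^2r^2\lambda^2}{m\sigma^2}.\tag{13}$$

With $s^2=\min\{1,cm\sigma^2/(nr\lambda)\}$, Lemma 13 gives excess risk at least $c\min\{r\lambda,m\sigma^2/n\}$. Finally, $m\ge c\log\frac1{1-\nu}$.

*Construction 2: the source term for $0<\nu<1/2$.* We use the two-point contamination argument of Chen et al. (2018). Take $H=\xi H_0$ with one uniform sign, and $s^2=c\nu^2\sigma^2/(nr\lambda)$. The two context laws $P_\pm$ have KL divergence at most $2ns^2r\lambda/\sigma^2$. For small $c$, their total variation $\theta$ is therefore at most $\nu/8$.

The law $\bar P=\max\{P_+,P_-\}/(1+\theta)$ dominates both $(1-\nu/8)P_+$ and $(1-\nu/8)P_-$. An iid sample of size $M$ from $\bar P$ is independent of $\xi$. By (13) with $m=1$, Lemma 13 gives excess risk at least $c\nu^2\sigma^2/n$ with probability at least $1/4$.

This sample can be generated by drawing from $P_\xi$ and replacing each context, independently with probability $\nu/8$, by a draw from the remaining part of $\bar P$. If more than $\nu M$ contexts would be replaced, replace none. The resulting pool satisfies Assumption 1. By Markov's inequality, it equals the iid sample with probability at least $7/8$. The risk bound thus holds for it with probability at least $1/8$. Finally, $\nu\log\frac1{1-\nu}\le2\nu^2$.

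*Construction 3: the estimation term.* Let the source tasks have $w=0$, and let $H$ be uniform among matrices with orthonormal columns. We use the bounds

$$\sqrt k-\sqrt l\le\mathbb Es_{\min}(G),\qquad\big\|\,\|G\|\,\big\|_{L^4}\le C(\sqrt k+\sqrt l)$$

for a $k\times l$ standard Gaussian matrix $G$ with $k\ge l$ (Davidson & Szarek, 2001).

A $d'\times r$ standard Gaussian matrix has polar decomposition $HS$, with $S$ independent of $H$. By rotational invariance $\mathbb ES=\mu I_r$, and $\mu\ge\sqrt{d'}-\sqrt r\ge\sqrt{d'}/2$. Jensen's inequality over $S$ shows that $H$ satisfies the hypothesis of (12) with $\omega=4/d'$.

Let $N=M_0+1$. Let $V\in\mathbb R^{r\times N}$ collect the latent vectors of the target tasks and of the fresh task. Let $\bar H$ be the posterior mean given $V$ and these $N$ contexts. By (12),

$$\mathbb E[\|\bar H\|_F^2\mid V]\le\frac{4ns^2\|V\|_F^2}{d'\sigma^2}.$$

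The $N$ tasks are exchangeable, so

$$\mathcal J\le\mathbb E\|\bar Hv\|^2=\frac{\mathbb E\|\bar HV\|_F^2}N\le\frac{4ns^2\,\mathbb E[\|V\|^2\|V\|_F^2]}{Nd'\sigma^2}\le\frac{Cns^2\lambda^2r(N+r)}{d'\sigma^2}.$$

Here $N+r\le3M_0$ and $d'\ge d/2$. With $s^2=\min\{1,cd\sigma^2/(n\lambda M_0)\}$, Lemma 13 gives excess risk at least $c\min\{r\lambda,\sigma^2rd/(nM_0)\}$. □

### A.5 Proof of Theorem 4

Two distinct $r$-dimensional subspaces meet in a subspace of lower dimension, which is null for both Gaussian laws. The laws $\mathcal N(0,\lambda\Pi)$ are therefore mutually singular. It follows that $|\mathcal C_\nu(G)|\le K_\nu$. It also follows that any $\Pi\in\mathcal C_\nu(G)$ other than $\Pi_\star$ has $G_s(\operatorname{range}\Pi)>0$. This proves (a), and (b) when $K_\nu=1$.

Now let $K_\nu\ge2$, and let $\pi$ be uniform on $\{\Pi/\rho:\Pi\in\mathcal C_\nu(G)\}$. For every possible target, $L_\pi\le\log K_\nu$. Proposition 3 bounds the excess risk by $C\sigma^2\log K_\nu/n$, and the zero rule bounds it by $r\lambda$.

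For the lower bound, let $G$ be the uniform mixture of the $2^m$ priors in Construction 1. Each belongs to $\mathcal C_\nu(G)$, because $2^{-m}\ge1-\nu$. Apply Lemma 13 and (13) with no data, and use $m\ge c\log K_\nu$. □

### A.6 The moment estimator and proof of Theorem 8

In this subsection, constants may depend on the parameters listed in Theorem 8, but not on $M$ or $\nu$.

**Moments.** Let $S$ equal $\Sigma_0$ with probability $1-\nu$ and $\Sigma_s$ otherwise. Define the polynomials $m_k(u)=\mathbb E(u^\top Su)^k$ for $k=1,2,3$. Let $(x,y)$ be the first example of a context, and put $h_k(x;u)=\|u\|^k\mathrm{He}_k(\langle x,u\rangle/\|u\|)$, where $\mathrm{He}_k$ is the monic Hermite polynomial. This is a polynomial in $u$. Gaussian integration by parts gives

$$\mathbb E[y^kh_k(x;u)\mid w]=k!\,\langle u,w\rangle^k.$$

So the pooled average of $y^{2k}h_{2k}(x;u)/\big((2k)!\,(2k-1)!!\big)$ is unbiased for $m_k(u)$.

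Let $\theta$ collect the coefficients of $m_1,m_2,m_3$ and the pooled mean of $y^2$, and let $\hat\theta$ be its empirical version. The summands are independent and have all moments. Rosenthal's inequality gives $\mathbb E\|\hat\theta-\theta\|^{12}\le CM^{-6}$, and hence

$$\mathbb E\|\hat\theta-\theta\|^2\le C/M,\qquad\Pr(\|\hat\theta-\theta\|>M^{-1/3})\le CM^{-2}.\tag{14}$$

**Inversion.** The vector $\theta$ determines $\bar\Sigma=\mathbb ES$, the noise variance $\sigma^2=\mathbb Ey^2-\operatorname{tr}\bar\Sigma$, and the central moments $\mu_2=m_2-m_1^2$ and $\mu_3=m_3-3m_1m_2+2m_1^3$. With $D=\Sigma_0-\Sigma_s$,

$$\mu_2(u)=\nu(1-\nu)(u^\top Du)^2.$$

If $\mu_2(u)>0$, then $B_u:=\frac12\nabla^2\sqrt{\mu_2}(u)$ equals $\pm\sqrt{\nu(1-\nu)}\,D$, with the sign that makes $u^\top B_uu>0$. Thus $S=\bar\Sigma+\xi B_u$, where $\xi$ takes two values and has mean 0, variance 1, and third moment $\gamma=\mu_3(u)/\mu_2(u)^{3/2}$.

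The two values of such a variable are the roots $t_\pm$ of $t^2-\gamma t-1=0$. The more probable one has the smaller modulus. Therefore

$$\{\Sigma_0/\sigma^2,\ \Sigma_s/\sigma^2\}=\{(\bar\Sigma+t_\pm B_u)/\sigma^2\}.\tag{15}$$

**Definition of mTRE.** Evaluate all these formulas at $\hat\theta$. Choose $u\in\{e_i+e_j:i\le j\}$ to maximize $\hat\mu_2(u)$.

- If $\hat\mu_2(u)\le M^{-1/4}$, take the estimate of $\bar\Sigma/\sigma^2$.
- Otherwise, take the candidate in (15) that lies within Frobenius distance $M^{-1/4}$ of $\mathcal T$. If both do, take the one whose root has the smaller modulus.

Let $\hat\Gamma$ be a nearest point of $\mathcal T$ to the chosen matrix. If a step is undefined, use a fixed element of $\mathcal T$. For the two classes in Section 4.1, the nearest point comes from an eigendecomposition, so the procedure takes polynomial time.

*Proof of Theorem 8. (a)* We claim that, for all large $M$,

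$$\|\hat\theta-\theta\|\le M^{-1/3}\quad\Longrightarrow\quad\|\hat\Gamma-\Gamma_0\|_F\le C\|\hat\theta-\theta\|.$$

If $\nu=0$ or $D=0$, then $\mu_2=0$ and $\bar\Sigma=\Sigma_0$. Since $\hat\mu_2(u)\le CM^{-1/3}$, the first branch is used, and its error is $O(\|\hat\theta-\theta\|)$.

Otherwise $\kappa\le\nu\le1-\kappa$, and $u^\top Du\ne0$ for some $u=e_i+e_j$. So $\mu_2$ at the selected $u$ is bounded below, uniformly in $\nu$, and the second branch is used. The right side of (15) is smooth in $\theta$ where $\mu_2(u)$ and $\sigma^2$ are positive. By compactness of the range of $\nu$, both roots and both candidates have error at most $C\|\hat\theta-\theta\|$.

In particular, the target candidate passes the distance test. If the source is not confusable, then $\Sigma_s/\sigma^2$ is at positive distance from $\mathcal T$, and the source candidate fails. If it is confusable, then $\nu\le1/2-\kappa$, and the target root has the smaller modulus by a fixed margin. In both cases the target candidate is chosen. Projection onto $\mathcal T$ at most doubles the error, which proves the claim.

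Since $\mathcal T$ is bounded, (14) now gives $\mathbb E\|\hat\Gamma-\Gamma_0\|_F^2\le C/M$ for all $M$. As in Anonymous (2026, Lemma 31), the resolvent identity and $\|A_\Gamma\|\le1$ give

$$\|w_\Gamma-w_{\Gamma_0}\|\le\|\Gamma-\Gamma_0\|\big(\|X\|+\|\Gamma_0\|\|X\|^3\big)\|Y\|.$$

Squaring and taking expectations proves (a).

*(b)* Exchanging the two families leaves the pool unchanged. Let $\Gamma_s=\Sigma_s/\sigma^2$, and let $p_0,p_s$ be the two context densities, which are positive everywhere. For any rule, the two excess risks sum to at least

$$\frac12\int\|w_{\Gamma_0}-w_{\Gamma_s}\|^2\min\{p_0,p_s\}.$$

This number does not depend on $M$. It is positive because $X(w_{\Gamma_0}-w_{\Gamma_s})=(A_{\Gamma_s}-A_{\Gamma_0})Y\ne0$ almost everywhere. □
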